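# Approximately Least Favourable Pairs for Composite Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare composite binary hypothesis testing between convex classes with the hardest simple pair drawn from them, at a fixed sample size. Suppose that every pair can be tested with Type I error $\varepsilon$ and Type II error $\beta$. We prove that one test, using the same number of samples, has errors at most $\Lambda\varepsilon$ and $\Lambda\beta$ over both classes. Here $\Lambda=(2+\log\frac1{\varepsilon\beta})^C$ and $C$ is an absolute constant. The classes need only be convex and dominated, and the factor does not depend on the sample size or the alphabet. The classical Hellinger argument gives only the square root of the pairwise error. A power of the logarithm is necessary: $C\ge\log_2e$, and neither error can be spared. Above the phase transition the corresponding comparison of powers fails. On four letters, the optimal composite power can be exponentially smaller than the power for the hardest pair.

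**Index Terms.** Composite hypothesis testing, minimax testing, finite sample, least favourable distributions, reverse information projection, exchangeability, strong converse.

## I. Introduction

A test between two classes of probability laws is also a test between any two of their members. The composite problem is therefore at least as hard as its hardest simple pair. For convex classes and one observation, the minimax theorem gives equality. With $n$ independent observations this argument breaks down, because a mixture of product laws is not a product law. We ask how much harder the composite problem can then be.

Huber [1] and Huber and Strassen [2] showed that nothing is lost for contamination neighbourhoods and, more generally, for classes defined by 2-alternating capacities. These classes contain a least favourable pair. General convex classes do not, and Gül [3] shows that even a pair that is optimal at every Rényi order in $(0,1)$ need not be least favourable.

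For general convex classes, the standard tool is the Hellinger test of Le Cam [4] and Birgé [5]. Goldenshluger, Juditsky and Nemirovski [6, Thm. 2.1] state its guarantee in the following form. If every pair can be tested with both errors at most $\delta$, then the classes can be tested with both errors at most $2\sqrt\delta$. For fixed classes on a finite alphabet the square root disappears asymptotically, since the composite error exponents equal those of the hardest pair [7], [8].

Vera-Sigüenza and Esposito [9] study the finite sample problem through a joint Rényi projection. Under the constraint $\varepsilon=e^{-nr}$ they locate the phase transition at $r=D(\mathcal C_1\|\mathcal C_0)$. For fixed compact convex classes with full support on a finite alphabet, they show that the hardest pair determines the exponent on both sides of the transition, and the polynomial prefactor below it. The constants in these statements depend on the classes. Their exact finite sample reduction to a pair requires stochastic ordering.

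We determine what remains of the reduction to a pair when no ordering is assumed and no constant may depend on the classes. The answer is different on the two sides of the transition.

### A. Contributions

1. We prove that any two dominated convex classes contain, at every sample size and every Type I level, a pair that is least favourable up to a factor $(2+\log\frac1{\varepsilon\beta})^C$. In particular, the classical guarantee $2\sqrt\delta$ becomes $\delta\,(2+2\log\frac1\delta)^C$. The result includes the case in which both errors are exponentially small. See Section III.

2. We show that a polylogarithmic factor is the correct order. Its exponent is at least $\log_2e\approx1.44$. Moreover, the loss cannot be moved from one error to the other at the price of a larger exponent. See Section IV.

3. We show that the reduction fails in the converse regime, already at the level of exponents. The equality of strong converse exponents in [9, Thm. 5] is therefore not uniform in the classes. See Section V.

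## II. Problem formulation and definitions

### A. Problem formulation

Let $\mathcal C_0$ and $\mathcal C_1$ be nonempty classes of laws on a measurable space $\mathcal X$. The sample $X^n$ has law $P^{\otimes n}$ with $P\in\mathcal C_0$, or $Q^{\otimes n}$ with $Q\in\mathcal C_1$. A test is a measurable map $\varphi:\mathcal X^n\to[0,1]$. As in [9], the optimal Type II error is

$$\beta_n^\star(\varepsilon;\mathcal C_0,\mathcal C_1)=\inf\Big\{\sup_{Q\in\mathcal C_1}\mathbb E_{Q^{\otimes n}}[1-\varphi]\ :\ \sup_{P\in\mathcal C_0}\mathbb E_{P^{\otimes n}}[\varphi]\le\varepsilon\Big\}.$$

The optimal power is $1-\beta_n^\star$. The classes are *dominated* if all their members have densities with respect to one $\sigma$-finite measure.

### B. Definitions

Logarithms are natural. Vectors in $\mathbb R^2$ have coordinates $0$ and $1$, one for each class. Vector inequalities are coordinatewise, and a scalar added to a vector is added to both coordinates.

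**Definition 1.** Let $\mathcal X$ be finite, let $r\ge0$ be an integer and let $u\in\mathbb R^2$. We call $(r,u)$ *realisable*, and write $(r,u)\in\mathcal R$, if some $P_0\in\mathcal C_0$ and $P_1\in\mathcal C_1$ satisfy

$$\sum_{x\in\mathcal X^r}\min\big\{e^{u_0}P_0^{\otimes r}(x),\,e^{u_1}P_1^{\otimes r}(x)\big\}\ge1.$$

For such a pair, every test on $r$ samples has $e^{u_0}\cdot(\text{Type I error})+e^{u_1}\cdot(\text{Type II error})\ge1$.

**Definition 2.** A function $f\ge0$ on $\mathcal X$ is an *e-variable* for $\mathcal C_i$ if $\mathbb E_Pf\le1$ for all $P\in\mathcal C_i$.

## III. Bounds

### A. Comparison with the hardest pair

Every pair satisfies $\beta_n^\star(\varepsilon;P,Q)\le\beta_n^\star(\varepsilon;\mathcal C_0,\mathcal C_1)$. Our main result reverses this inequality.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal C_0$ and $\mathcal C_1$ be convex and dominated, let $n\ge1$ and $\varepsilon\in(0,1)$, and suppose that $\beta=\beta_n^\star(\varepsilon;\mathcal C_0,\mathcal C_1)>0$. Put*

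$$\Lambda=\Big(2+\log\frac1{\varepsilon\beta}\Big)^C.\tag{1}$$

*Then some $P\in\mathcal C_0$ and $Q\in\mathcal C_1$ satisfy $\beta_n^\star(\varepsilon/\Lambda;P,Q)\ge\beta/\Lambda$.*

**Corollary 1.** *Let the classes be convex and dominated, and let $\varepsilon,\beta\in(0,1)$. Define $\Lambda$ by (1) and assume $\Lambda\varepsilon<1$. If $\beta_n^\star(\varepsilon;P,Q)\le\beta$ for every pair, then*

$$\beta_n^\star(\Lambda\varepsilon;\mathcal C_0,\mathcal C_1)\le\Lambda\beta.$$

The proofs are given in Appendix C.

When $\varepsilon=e^{-nr}$ and $\beta\ge e^{-nE}$, the factor is at most $(2+n(r+E))^C$. Its degree does not depend on the alphabet, in contrast to the factors supplied by the method of types. The classes may also vary with $n$.

Some condition like domination is needed even for $n=1$. The finitely supported laws on $[0,1]$ are each singular to the uniform law, but no test separates all of them from it. See [10] for the undominated theory.

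### B. From mixtures to a single pair

The minimax theorem reduces Theorem 1 to the following statement.

**Proposition 1.** *Let $\mathcal X$ be finite, and let the classes be compact and convex with full support. For $i=0,1$, let $\bar P_i$ be a finite mixture of laws $P^{\otimes n}$ with $P\in\mathcal C_i$. Suppose that an exchangeable law $\mu$ with full support satisfies $\mu\le e^{a_i}\bar P_i$ for both $i$. Then*

$$\big(n,\ a+C'\log(2+a_0+a_1)\big)\in\mathcal R,$$

*where $C'$ is an absolute constant.*

The proof is given in Appendix B. We outline it here, writing $L$ for $a_0+a_1$ plus a constant.

The log likelihood ratios of $\mu$ against the two mixtures form a walk in the plane. At unit resolution, its position carries $O(\log L)$ nats. Condition on the first $t$ samples, which we call *pins*. On average over $t<m$, a further sample then shares only $O(\log L)/m$ nats with the position. Resampling the walk as a Markov chain makes samples $m+1,\dots,n$ nearly independent and identically distributed, at a total cost of $O((n/m)\log L)$.

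This cost is affordable when $m$ is proportional to $n$, but the first $m$ samples remain. Treating them in dyadic blocks would cost a further $\log L$ at every scale. Instead, we give them pins taken from later samples. Doing so exceeds the likelihood ratio budget $a$ by an amount of order $G$, which may be far larger than $\log L$. The excess arises because predictions from few pins differ from predictions from many. The main step, Lemma 8, uses that same difference to recover the excess on a stretch of the later samples, at cost $O(\log L)$.

Three ingredients are known:

- the reverse information projection and its e-variable [11], [12];
- the chain rule argument with pins, used in [13] and for finite de Finetti bounds in [14];
- the replacement of a process by a Markov process with the same marginals, as in [15].

## IV. How large must the factor be?

**Theorem 2.** *Write $L=\log\frac1{\varepsilon\beta}$. In each case below there are a fixed $n$ and a sequence of finite alphabet problems, with a simple null and a compact convex alternative, along which $\varepsilon,\beta\to0$ and every pair satisfies $\beta_n^\star(\varepsilon;P,Q)\le\beta$.*

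*(a) For every $\kappa<\log_2e$, one can have $\beta_n^\star(L^\kappa\varepsilon;\mathcal C_0,\mathcal C_1)>L^\kappa\beta$.*

*(b) For every $\kappa<1$ and every $\kappa'<\infty$, one can have $\beta_n^\star(L^\kappa\varepsilon;\mathcal C_0,\mathcal C_1)>L^{\kappa'}\beta$.*

The proof is given in Appendix D.

By (a), the exponent in Theorem 1 is at least $\log_2e$. By (b), the Type I error must be enlarged by almost a full logarithm, whatever power is allowed in the Type II error. Interchanging the hypotheses gives the same conclusion for the other error.

## V. The converse regime

Above the phase transition, $\beta_n^\star$ is close to one and the quantity of interest is the power. For fixed compact convex classes with full support on a finite alphabet, the composite power has the same exponent as the power for the hardest pair [9, Thm. 5]. This agreement has no counterpart that is uniform in the classes.

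**Theorem 3.** *Let $r=\log6$. There is $\theta>0$ such that, for all large $n$, one can find a compact convex class $\mathcal C_{0,n}$ and a law $Q_n$, all with full support on four letters, with $\inf_{P\in\mathcal C_{0,n}}D(Q_n\|P)<r-1$ and*

$$1-\beta_n^\star(e^{-nr};\mathcal C_{0,n},Q_n)\le e^{-\theta n}\inf_{P\in\mathcal C_{0,n}}\big[1-\beta_n^\star(e^{-nr};P,Q_n)\big].$$

The proof is given in Appendix E.

A constant test has power $e^{-nr}$, so the ratio of the two powers can never be more than exponential. Enlarging the Type I level by a factor $e^{o(n)}$ does not help, because it multiplies the optimal power by at most the same factor. Every converse derived from a single pair, including [9, Thm. 1], is thus exponentially loose on this example.

The example exploits the dependence of the hardest pair on the rate. One rare letter makes two different rates relevant to the same test, and no member of the null class is hardest at both.

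## VI. Conclusion

For error probabilities, a dominated convex testing problem is equivalent to its hardest pair up to a polylogarithmic factor, and a factor of this order is unavoidable. For the power above the phase transition, the loss can be exponential.

We have not determined the best exponent $C$, and the value given by our proof is very large. The pair in Theorem 1 is a mixture of boundedly many reverse information projections, and we do not claim that it is a Rényi projection. Finding an explicit test that attains Corollary 1 also remains open.

## Appendix A. Tools

In Appendices A and B the assumptions of Proposition 1 hold. Put $\phi(x)=x+e^{-x}-1\ge0$.

### A. Realisable pairs

**Lemma 1.** *(a) If $(r,u)\in\mathcal R$, $r'\le r$ and $u'\ge u$, then $(r',u')\in\mathcal R$.*

*(b) If $(r,u),(r',u')\in\mathcal R$ and $u,u'\le R$, where $R\ge2$, then $(r+r',u+u'+O(\log R))\in\mathcal R$.*

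*Proof.* A pair realises $(r,u)$ exactly when some probability law lies below both $e^{u_i}P_i^{\otimes r}$. Taking marginals of that law gives (a).

For (b), assume $1\le r\le r'$, the case $r=0$ being trivial. Let $(P_0,P_1)$ and $(P_0',P_1')$ be the two pairs. The affinity $B=\sum_x\sqrt{P_0(x)P_1(x)}$ satisfies $B^r\ge e^{-R}$. For $j\le r/R$, the Cauchy–Schwarz inequality gives

$$\sum\min\{P_0^{\otimes j},P_1^{\otimes j}\}\ge B^{2j}/2\ge e^{-3}.$$

Taking products, the first pair realises $(k,u+3)$ for all $k\le r+r/R$. Likewise the second realises $(k,u'+3)$ for all $k\le r'+r'/R$.

Mix the two pairs with weights $r/(r+r')$ and $r'/(r+r')$. Among $r+r'$ samples, the number $N$ drawn from the first pair is binomial with mean and mode $r$. Summing over the label sequences with $|N-r|\le r/R$ shows that the mixed pair realises $(r+r',u+u'+6-\log p)$, where $p=\mathbb P(|N-r|\le r/R)$.

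Chebyshev's inequality gives $\mathbb P(|N-r|\le2\sqrt r)\ge3/4$. If $r\ge4R^2$, then $p\ge3/4$. Otherwise $p\ge\mathbb P(N=r)\ge1/(12R)$. ∎

### B. Rising sequences

All probability spaces below are finite. Call an adapted finite sequence $(\zeta_k)$ *rising* if $\mathbb E[e^{-\zeta_k}\mid\mathcal F_{k-1}]\le1$. Write $\zeta(I)=\sum_{k\in I}\zeta_k$. A *stopping interval* is an interval $(\sigma,\tau]$ whose endpoints are stopping times.

**Lemma 2.** *Let $(\zeta_k)$ be rising, let $A=\mathbb E\sum_k\zeta_k$, and let $x\ge2$.*

*(a) For a stopping interval $I=(\sigma,\tau]$, we have $\mathbb P(\zeta(I)\le-x\mid\mathcal F_\sigma)\le e^{-x}$.*

*(b) Among disjoint stopping intervals, the expected number with $|\zeta(I)|\ge x$ is at most $2A/x$.*

*(c) The largest number of disjoint intervals, with arbitrary endpoints, satisfying $\zeta(I)\le-2x$ has expectation at most $e^{-x}(1+A)$.*

*Proof.* Optional stopping gives $\mathbb E[e^{-\zeta(I)}\mid\mathcal F_\sigma]\le1$. This proves (a), and also gives $\mathbb E\phi(\zeta(I))\le\mathbb E\zeta(I)$.

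By Jensen's inequality the conditional means of the $\zeta_k$ are nonnegative, so the quantities $\mathbb E\zeta(I)$ sum to at most $A$. Since $\phi(y)\ge x/2$ for $|y|\ge x$, part (b) follows.

For (c), cut time into rounds. A round ends when its running sum first leaves $(-x,x)$. By (b), at most $1+A$ rounds start on average. By (a), each ends downwards with conditional probability at most $e^{-x}$. An interval that contains no downward ending has $\zeta(I)>-2x$. ∎

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be a finite adapted sequence of letters. Let a full support law $V$ and a pair $(P_0,P_1)\in\mathcal C_0\times\mathcal C_1$ be known at time zero. Put*

$$\ell=\Big(\log\frac V{P_0},\log\frac V{P_1}\Big),\qquad\kappa_k=\log\frac{\mathbb P(\xi_k\mid\mathcal F_{k-1})}{V(\xi_k)}.$$

*Let $R\ge2$ and $x\ge0$. With conditional probability at least $1-9R^2e^{-x}$, the following holds for all $r$ and all $v\in[-R,R]^2$:*

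$$\sum_{k\le r}\kappa_k\le x\ \text{ and }\ \sum_{k\le r}\ell(\xi_k)\le v\quad\Longrightarrow\quad(r,v+2x+1)\in\mathcal R.$$

*Proof.* Round $v$ up to one of at most $9R^2$ integer vectors, and fix that vector. Put $u=v+2x$. Let $r_0$ be the least length with $(r_0,u)\notin\mathcal R$. If there is none, there is nothing to prove.

Suppose first that the letters are independent with law $V$. Stop at the first $r\ge r_0$ with $\sum_{k\le r}\ell(\xi_k)\le v$. On stopped words, $V^{\otimes r}\le e^{v_i}P_i^{\otimes r}$ for both $i$. Summing over the continuations of each word of length $r_0$ shows that the probability of stopping is at most

$$e^{-2x}\sum\min_ie^{u_i}P_i^{\otimes r_0}<e^{-2x}.$$

The actual process has density $\exp\sum_{k\le r}\kappa_k$ with respect to the process that draws each letter from $V$ and keeps all other conditional laws. Hence the probability that both inequalities hold at some $r\ge r_0$ is at most $e^{-x}$. A union bound completes the proof. ∎

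### C. Resampled chains

Suppose that a variable $F$, *states* $S_k$ and *records* $D_k$ are jointly distributed. Their *resampled chain* first draws $F$ and the initial state. It then draws each $(D_k,S_k)$ from its conditional law given $(F,S_{k-1})$.

Each $(F,S_{k-1},D_k,S_k)$ keeps its original law. Given $F$, the joint mass function is

$$\prod_kp(s_{k-1},d_k,s_k)\Big/\prod_{k\text{ interior}}p(s_k).$$

The chain can therefore also be generated backwards, by drawing $(D_k,S_{k-1})$ given $(F,S_k)$. We use both the forward and the backward filtration. In a quantity attached to step $k$, sample coordinates always refer to the record $D_k$.

## Appendix B. Proof of Proposition 1

Let $K$ be a sufficiently large absolute constant, and put

$$L=a_0+a_1+K,\qquad\rho=\log L,\qquad c=K\rho.$$

Constants in $O(\cdot)$ do not depend on $K$. We use Lemmas 1 and 3 with $R=L^5$. It suffices to prove that $(n,a+O(c))\in\mathcal R$.

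### A. Predictive projections

For a word $y$ of length less than $n$, let $V_y$ be the conditional law under $\mu$ of the next letter. Let $P_{i,y}$ minimise $D(V_y\|P)$ over $P\in\mathcal C_i$. Put

$$e_{i,y}=V_y/P_{i,y},\qquad\ell_y=(\log e_{0,y},\log e_{1,y}).$$

First order optimality shows that $e_{i,y}$ is an e-variable for $\mathcal C_i$. For any two words $y$ and $z$, it follows that

$$\mathbb E_{V_z}[e_{i,y}/e_{i,z}]=\mathbb E_{P_{i,z}}[e_{i,y}]\le1.\tag{2}$$

Define $\widetilde Y_k=\sum_{j\le k}\ell_{X^{j-1}}(X_j)$. Then

$$\mathbb E_{\bar P_i}e^{\widetilde Y_{k,i}}\le1,\qquad\mathbb E_\mu e^{\widetilde Y_{k,i}}\le e^{a_i},\qquad\mathbb E_\mu e^{-\widetilde Y_{k,i}}=1.\tag{3}$$

We need a nonnegative measure of the difference between two predictions. Fix $i$, words $y,z$ and a level $g\ge2$. Define functions of one letter by

$$h=\log\frac{e_{i,y}+e_{i,z}}{2e_{i,y}},\qquad\bar h=\min\{h,g\},\qquad\pi=\phi(\bar h)+1-\mathbb E_{V_z}e^{-\bar h}.$$

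When the arguments matter, we write $\pi_i^g(y,z;x)$.

**Lemma 4.** *(a) $0\le\pi\le2g$, and $h>g$ implies $\pi\ge g/2$.*

*(b) $\mathbb E_{V_z}e^{(\bar h-3\pi/2)/16}\le1$ and $\mathbb E_{V_z}e^{(\pi/2-\bar h)/16}\le1$.*

*(c) $\ell_{z,i}-\ell_{y,i}\le2h$ and $\mathbb E_{V_z}\pi\le\mathbb E_{V_z}[\ell_{z,i}-\ell_{y,i}]$.*

*Proof.* Put $w=e_{i,y}/e_{i,z}$. Both $e^{-h}=2w/(1+w)$ and $e^{-g}$ are at most $(1+w)/2$. By (2), the number $d=1-\mathbb E_{V_z}e^{-\bar h}$ lies in $[0,1]$. Since $-\log2\le\bar h\le g$, part (a) follows.

The variable $M=\bar h-\pi=1-e^{-\bar h}-d$ has mean zero under $V_z$, and $|M|\le2$. Since $e^{-\bar h}\le2$, we have $(1-e^{-\bar h})^2\le4\phi(\bar h)$, and so $M^2\le8\pi$. Apply $e^{x-x^2}\le1+x$ with $x=\pm M/16$ to obtain (b).

The first inequality in (c) is the inequality of arithmetic and geometric means. For the second, note that $\mathbb E_{V_z}\pi=\mathbb E_{V_z}\bar h$ and $h=\ell_{z,i}-\ell_{y,i}+\log\frac{1+w}2$. The last term has nonpositive mean, by (2) and Jensen's inequality. ∎

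### B. Fixing the size of the excess

If $n<K$, put $m=0$ and $\mu'=\mu$, and skip this subsection. Otherwise put $m=\lceil n/K\rceil\le2n/K$.

For a set of $2m$ coordinates, let $W_i^g$ be the average, over all orderings $X_1,\dots,X_{2m}$ of those coordinates, of

$$\frac1m\sum_{0\le t,t'<m}\pi_i^g(X^t,X^{t+t'};X_{t+t'+1}).$$

For $j>t$ we have $\mathbb E_\mu\ell_{X^t,i}(X_j)\ge0$. Lemma 4(c) and (3) therefore give $\mathbb E_\mu W_i^g\le\mathbb E_\mu\widetilde Y_{2m,i}\le L$.

Call the set *$(i,g)$-heavy* if $W_i^g>g/1000$. Let $G_i$ be the least $g\in\{c,2c,4c,\dots\}$ for which at most a tenth of the $2m$-subsets of $\{1,\dots,n\}$ are $(i,g)$-heavy. This is a symmetric function of $X^n$.

For $g$ in this list, two applications of Markov's inequality give $\mu(G_i>g)\le10^4L/g$. Thus $G_0,G_1\le L^2$ with probability at least $1/2$, and this leaves $O(\rho^2)$ possible values of $G=(G_0,G_1)$. Fix a value with $G\le L^2$ and probability at least $1/L$.

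Let $\mu'$ be $\mu$ conditioned on that value. It is exchangeable and satisfies $\mu'\le L\mu$. The predictions $V_y$ are still those of $\mu$.

### C. The information in a state

Let $U$ be uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}^2$ and independent of the sample. For $v\in\mathbb R^2$ put $\langle v\rangle=\lfloor nv\rfloor/n+U$. Each coordinate of $\langle v\rangle$ is within $1$ of that of $v$, and increments are changed by at most $1/n$.

**Lemma 5.** *Let $\nu\le2L\mu$ be a law. Let $S=\langle Z\rangle$, where $Z$ is a function of $X^n$ with $\mathbb E_\nu|Z_i|\le2L$ for $i=0,1$. For distinct indices $j_1,\dots,j_r$, write $y_t=(X_{j_1},\dots,X_{j_t})$. Then*

$$\sum_{t<r}\mathbb E_\nu\log\frac{\nu(X_{j_{t+1}}\mid S,y_t)}{V_{y_t}(X_{j_{t+1}})}\le4\rho,$$

*and every term is nonnegative.*

*Proof.* Each term is a conditional relative entropy. By the chain rule, their sum is at most $I(S;X^n)+D(\nu\|\mu)$. We have $H(S\mid X^n)=2\log n$ and $H(S)\le H(\lfloor S\rfloor)+2\log n$. An integer variable with mean absolute value $O(L)$ has entropy at most $\rho+O(1)$. The sum is therefore at most $3\rho+O(1)$. ∎

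Define

$$Y_{k,i}=\log\frac{\mu'(X^k)}{\bar P_i(X^k)},\qquad S_k=\langle Y_k\rangle.$$

Then $Y_k\le a+\rho$ and $\mathbb E_{\mu'}e^{-Y_{k,i}}\le1$. Hence $\mathbb E_{\mu'}|Y_{k,i}|\le2L$, and $S_k\in[-L^2,L^2]^2$ except with probability $O(1/L)$.

For $t<k$ put

$$\kappa_{k,t}=\log\frac{\mu'(X_k\mid S_k,X^t)}{V_{X^t}(X_k)}.$$

The state $S_k$ is symmetric in $X_1,\dots,X_k$. We may therefore exchange $X_k$ with $X_{t+1}$, and Lemma 5 gives

$$\sum_{t<k}\mathbb E_{\mu'}\kappa_{k,t}\le4\rho.\tag{4}$$

### D. The first $m$ samples

**Lemma 6.** *If $n\ge K$, then $(m,S_m+2G)\in\mathcal R$ with $\mu'$-probability at least $0.7$.*

*Proof.* Condition $\mu'$ on the event that $\{1,\dots,2m\}$ is neither $(0,G_0)$-heavy nor $(1,G_1)$-heavy. This event has probability at least $0.8$. The resulting law $\nu$ satisfies $\nu\le2L\mu$ and is exchangeable in the first $2m$ coordinates. By (3) and Jensen's inequality, $\mathbb E_\nu|\widetilde Y_{k,i}|\le2L$.

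Let $t'$ be independent and uniform on $\{0,\dots,m-1\}$, and let $F$ be the word $(X_{m+1},\dots,X_{m+t'})$. Form the resampled chain under $\nu$ with this $F$, states $Z_k=\langle\widetilde Y_k\rangle$ and records $(X^k,U)$, for $k\le m$. At step $k$ put $y=X^{k-1}$ and $z=(X^{k-1},F)$, and define

$$\kappa_k=\log\frac{\nu(X_k\mid Z_{k-1},F)}{V_F(X_k)},\qquad\kappa'_k=\log\frac{\nu(X_k\mid X^{k-1},F)}{V_z(X_k)}.$$

Let $h_{k,i}$, $\bar h_{k,i}$ and $\pi_{k,i}$ be the functions of Lemma 4 for $y,z$ and level $G_i$, evaluated at $X_k$.

We have three bounds on expectations.

- Exchanging $X_k$ with $X_{m+t'+1}$ and applying Lemma 5 gives $\mathbb E\kappa_k\le4\rho/m$.
- The chain rule gives $\sum_k\mathbb E\kappa_k'\le D(\nu\|\mu)\le2\rho$.
- Exchangeability gives $\sum_k\mathbb E\pi_{k,i}=\mathbb E_\nu W_i^{G_i}\le G_i/1000$.

By (2) and Lemma 4(b), the following sequences are rising in the forward direction:

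$$\kappa_k,\qquad\kappa_k',\qquad\kappa'_k+(\ell_{z,i}-\ell_{F,i})(X_k),\qquad\kappa'_k+\tfrac1{16}\big(\tfrac32\pi_{k,i}-\bar h_{k,i}\big).$$

By Lemma 2 and Markov's inequality, with probability at least $0.99$ we have, for both $i$,

$$\sum\kappa_k\le10^4\rho,\quad\sum\pi_{k,i}<\frac{G_i}2,\quad\sum(\ell_{F,i}-\ell_{z,i})(X_k)\le O(\rho),\quad\sum\bar h_{k,i}\le\frac{3G_i}4+O(\rho).$$

On this event Lemma 4(a) gives $\bar h_{k,i}=h_{k,i}$ for all $k$. Lemma 4(c) then yields

$$\sum_k\ell_F(X_k)\le\sum_k\ell_y(X_k)+\tfrac32G+O(\rho)\le Z_m+\tfrac32G+O(\rho).$$

The last inequality uses $\ell_y(X_k)\le Z_k-Z_{k-1}+1/n$ and $Z_0\ge0$.

Apply Lemma 3 with $V=V_F$ and $x=10^4\rho$. It gives $(m,Z_m+\frac32G+O(\rho))\in\mathcal R$ with probability at least $0.95$. This event depends only on $Z_m$, whose law is preserved by resampling. It therefore has $\mu'$-probability at least $0.76$.

Finally, (3) gives $\mathbb E_{\mu'}e^{\widetilde Y_{m,i}-Y_{m,i}}\le1$. Hence $Z_m\le S_m+\rho+2$ except with probability $2/L$. Since $G_i\ge K\rho$, the terms of order $\rho$ are at most $G_i/2$. ∎

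### E. The remaining samples

For $t\le m$, the *late chain with $t$ pins* is the resampled chain under $\mu'$ with $F=X^t$, states $S_k$ and records $(X^k,U)$. Put $\Delta_k=S_k-S_{k-1}+1/n$.

Let $f>0$ be an e-variable for $\mathcal C_i$ that is determined by $X^{k-1}$. By convexity, $\bar P_i(\cdot\mid X^{k-1})\in\mathcal C_i$. Therefore

$$\mathbb E_{\mu'}\big[f(X_k)e^{-\Delta_{k,i}}\mid X^{k-1},U\big]\le\sum_x\bar P_i(x\mid X^{k-1})f(x)\le1.\tag{5}$$

So $\Delta_{k,i}-\log f(X_k)$ is rising in the forward direction. In the backward direction, $\kappa_{k,t}$ is rising, and it is the sequence in Lemma 3 for $V=V_{X^t}$.

**Lemma 7.** *For $m\le k\le k'\le n$, the laws of $S_k$ and $S_{k'}$ have a coupling under which*

$$(k'-k,\ S_{k'}-S_k+O(c))\in\mathcal R$$

*with probability at least $0.99$.*

*Proof.* By (4), some $t\le m$ satisfies $\sum_{j>m}\mathbb E\kappa_{j,t}\le4c$. Indeed, average over $t<m$ if $n\ge K$, and take $t=0$ otherwise. Run the late chain with $t$ pins on $(k,k']$.

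By Lemma 2 and (5), with probability at least $0.995$,

$$\sum_j\kappa_{j,t}\le10^4c,\qquad\sum_j\ell_{X^t}(X_j)\le S_{k'}-S_k+1+\rho.$$

Apply Lemma 3 backwards from $k'$, with $x=10^4c$. ∎

If $n<K$, take $k=0$ and $k'=n$. Since $S_0\ge0$ and $S_n\le a+\rho+1$, this proves the proposition. From now on, assume $n\ge K$.

### F. Recovering the excess

Let $J=\{\lceil n/2\rceil,\dots,n\}$. The *mass* of a set $\mathcal S\subseteq J\times[-L^2,L^2]^2$ is

$$\frac1{|J|}\sum_{k\in J}\mu'\big((k,S_k)\in\mathcal S\big).$$

Let $G^{(i)}$ be the vector with $G_i$ in coordinate $i$ and zero in the other coordinate.

**Lemma 8.** *Suppose that $G_i>c$ and that $\mathcal S$ has mass at least $0.1$. Then there are $(k,v),(k',v')\in\mathcal S$ with $k<k'$ and*

$$(k'-k,\ v'-v-2G^{(i)}+3c+2)\in\mathcal R.\tag{6}$$

*Proof.* Put $g=G_i/2\ge c$. Let $t'$ be independent and uniform on $\{0,\dots,m-1\}$. For $t<m$ and $k\in J$, define

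$$\pi_{k,t}=\pi_i^g(X^t,X^{t+t'};X_k),\qquad T_t=\sum_{k\in J}\mathbb E_{\mu'}\big[\pi_{k,t}\,\mathbf 1\{(k,S_k)\in\mathcal S\}\big].$$

Assuming that (6) never holds, we derive incompatible bounds on $\sum_{t<m}T_t$.

*Lower bound.* Let $f_k$ be the proportion of $(i,g)$-heavy sets among the $2m$-subsets of $\{1,\dots,k\}$. Minimality of $G_i$ gives $f_n>1/10$.

We claim that $f_k$ is close to $f_n$ for $k\in J$. Condition on the unordered sample, so that its ordering is uniform. For uniformly chosen disjoint $r$-subsets $B,B'$ of an $n$-set and any function $f$,

$$\operatorname{Cov}(f(B),f(B'))\le\frac r{n-r}\operatorname{Var}f(B).$$

This follows from the eigenvalues $(-1)^j\binom{n-r-j}{r-j}$ of the Kneser graph [16].

Take $b=\lfloor k/2m\rfloor\ge K/9$ disjoint blocks of size $2m$ among the first $k$ coordinates. The proportion of heavy blocks has mean $f_n$ and variance at most $1/b+2m/(n-2m)=O(1/K)$. The variable $f_k$ is a conditional expectation of this proportion. Chebyshev's inequality therefore gives $f_k\ge1/20$ except with probability $1/20$.

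Since $S_k$ is symmetric in the first $k$ samples,

$$\sum_{t<m}T_t=\sum_{k\in J}\mathbb E\big[W_i^g(X^{2m})\mathbf 1\{(k,S_k)\in\mathcal S\}\big]\ge\frac g{1000}\sum_{k\in J}\mathbb E\big[f_k\mathbf 1\{(k,S_k)\in\mathcal S\}\big]\ge\frac{ng}{8\cdot10^5}.\tag{7}$$

*Upper bound.* Fix $t<m$. Run the late chain with $t$ pins over the steps $k\in J$, adding a fresh copy of $t'$ to each record. Write $s=t+t'$, so that $s<2m<k$. Let $h_k$ and $\bar h_k$ correspond to $\pi_k=\pi_{k,t}$. Put

$$\Gamma_t=\sum_{k\in J}\mathbb E[\kappa_{k,t}+\kappa_{k,s}].$$

By (4), $\sum_{t<m}\Gamma_t\le8n\rho$.

Condition on $(S_k,X^s,t')$ and use Lemma 4(b). This shows that the following sequences are rising backwards:

$$\kappa_{k,t},\qquad\kappa_{k,s},\qquad\omega_k=\kappa_{k,s}+\tfrac1{16}\big(\bar h_k-\tfrac12\pi_k\big).$$

The average of $e_{i,X^t}$ and $e_{i,X^s}$ is an e-variable. Hence (5) shows that the following sequences are rising forwards:

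$$\zeta_k=\Delta_{k,i}-\ell_{X^t,i}(X_k)-h_k,\qquad\zeta_k'=\Delta_{k,1-i}-\ell_{X^t,1-i}(X_k).$$

Each of these two has expected total at most $O(L)+\Gamma_t$. To see this, use Lemma 4(c) and the inequality $-\mathbb E\,\ell_{X^j}(X_k)\le\mathbb E\kappa_{k,j}$. The latter holds because the difference of its two sides is a conditional relative entropy in each coordinate.

Call $k\in J$ *marked* if $(k,S_k)\in\mathcal S$. Let $\sigma_1$ be the largest marked time. Let $\sigma_{j+1}$ be the largest marked $k<\sigma_j$ such that the sum of $\pi_l$ over marked $l\in(k,\sigma_j]$ is at least $72g$. These are stopping times for the backward filtration.

Let $N$ be the number of completed intervals $I_j=(\sigma_{j+1},\sigma_j]$. Since $\pi_l\le2g$, the marked sum is at most $74g$ on each of them and on the final incomplete interval. Thus

$$T_t\le74g(\mathbb EN+1).\tag{8}$$

Call a completed interval $I=I_j$ *regular* if all of the following hold.

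1. $\sum_I\kappa_{k,t}\le c$ and $\sum_I\kappa_{k,s}\le c$.
2. $\omega(I)\ge-c$.
3. $\zeta(I)\ge-c$ and $\zeta'(I)\ge-c$.
4. The implication in Lemma 3 holds for the backward chain started at $\sigma_j$, with $x=c$.

On a regular interval, conditions 1 and 2 give

$$\sum_Ih_k\ge\sum_I\bar h_k\ge36g-32c\ge4g=2G_i.$$

Condition 3 then gives

$$\sum_I\ell_{X^t}(X_k)\le S_{\sigma_j}-S_{\sigma_{j+1}}-2G^{(i)}+c+1.$$

Conditions 1 and 4 now imply (6). By our assumption, no interval is regular.

We count the ways in which an interval can fail.

- By Lemma 2(b), condition 1 fails at most $2\Gamma_t/c$ times on average.
- By Lemmas 2(a) and 3, each started interval fails condition 2 or 4 with conditional probability at most $e^{-c}+9L^{10}e^{-c}\le1/2$.
- By Lemma 2(c), condition 3 fails at most $2e^{-c/2}(O(L)+\Gamma_t)\le1+\Gamma_t/c$ times on average.

Hence $\mathbb EN\le\frac12(\mathbb EN+1)+1+3\Gamma_t/c$, so $\mathbb EN\le3+6\Gamma_t/c$. Summing (8) over $t$ gives

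$$\sum_{t<m}T_t\le74g\Big(4m+\frac{48n\rho}c\Big)=O\Big(\frac{ng}K\Big).$$

For large $K$ this contradicts (7). ∎

### G. Completion of the proof

Let $\mathcal S_0$ be the set of $(k,v)\in J\times[-L^2,L^2]^2$ satisfying

$$(k,\ v+2G+O(c))\in\mathcal R,\qquad(n-k,\ a-v+O(c))\in\mathcal R,\tag{9}$$

with sufficiently large absolute constants. Combine Lemma 6 with Lemma 7 on $(m,k]$, using Lemma 1(b). Then apply Lemma 7 on $(k,n]$, recalling that $S_n\le a+\rho+1$. It follows that $\mathcal S_0$ has mass at least $0.6$.

Let $\mathcal S_1$ consist of the points of $\mathcal S_0$ that also satisfy $(k,v+2G^{(1)}+O(c))\in\mathcal R$, with a larger absolute constant. If $G_0=c$, then $\mathcal S_1=\mathcal S_0$.

If $G_0>c$, then $\mathcal S_0\setminus\mathcal S_1$ has mass less than $0.1$. Otherwise Lemma 8 with $i=0$ would give two points $(k,v)$ and $(k',v')$ of this set satisfying (6). Joining (6) to the first relation in (9) by Lemma 1(b) would then put $(k',v')$ in $\mathcal S_1$.

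So $\mathcal S_1$ has mass at least $0.5$. The same argument with $i=1$ gives a point $(k,v)\in\mathcal S_1$ with $(k,v+O(c))\in\mathcal R$. Joining this to the second relation in (9) yields $(n,a+O(c))\in\mathcal R$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By the definition of $\beta$, every test satisfies

$$\sup_P\frac{\mathbb E_{P^{\otimes n}}\varphi}\varepsilon+\sup_Q\frac{\mathbb E_{Q^{\otimes n}}[1-\varphi]}\beta\ge1.$$

By domination, the tests form a weak-star compact convex set. Sion's minimax theorem [17] gives finite mixtures $\bar P_0$ and $\bar P_1$ of product laws from the two classes with

$$\int\min\{d\bar P_0/\varepsilon,\ d\bar P_1/\beta\}\ge3/4.\tag{10}$$

Only finitely many laws occur in these mixtures. Let $\lambda$ be their average, so that their densities $f_j$ with respect to $\lambda$ are bounded. Given $\eta>0$, choose a finite partition on whose cells every $f_j$ varies by at most $\eta$. Replace $f_j$ by $(1-\eta)\bar f_j+\eta$, where $\bar f_j$ is its cellwise average.

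This changes each law by at most $3\eta$ in $L^1$, and each $n$-fold product of a convex combination by at most $3n\eta$. The new laws can be identified with full support laws on the cells of positive measure.

For small $\eta$, (10) holds for the new laws with $1/2$ in place of $3/4$. Normalising the minimum gives a law $\mu$ as in Proposition 1, with $a=(\log\frac2\varepsilon,\log\frac2\beta)$. Apply the proposition to the two convex hulls of the new laws, and put $b=C'\log(2+a_0+a_1)$. It provides a pair realising $(n,a+b)$.

Let $(P,Q)\in\mathcal C_0\times\mathcal C_1$ be the same convex combinations of the original laws. The number $b$ does not depend on $\eta$. For small $\eta$, every test therefore satisfies

$$\frac{\mathbb E_{P^{\otimes n}}\varphi}\varepsilon+\frac{\mathbb E_{Q^{\otimes n}}[1-\varphi]}\beta\ge\frac1{4e^b}.$$

Choose $C$ so that $\Lambda\ge8e^b$. A test with Type I error at most $\varepsilon/\Lambda$ then has Type II error at least $\beta/\Lambda$. ∎

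*Proof of Corollary 1.* Suppose that $\beta'=\beta_n^\star(\Lambda\varepsilon;\mathcal C_0,\mathcal C_1)>\Lambda\beta$. At level $\Lambda\varepsilon$, Theorem 1 applies with a factor $\Lambda'\le\Lambda$. It gives a pair with

$$\beta_n^\star(\varepsilon;P,Q)\ge\beta_n^\star(\Lambda\varepsilon/\Lambda';P,Q)\ge\beta'/\Lambda'>\beta,$$

contrary to the assumption. ∎

## Appendix D. Proof of Theorem 2

### A. A common construction

Let $\mathcal A$ be a finite set with an integer weight $w$ satisfying $|w|\le B$. Let $\mathcal H\subseteq\mathcal A^n$ be the set of words of total weight zero. Put $s=2n\log|\mathcal A|$ and $\delta=e^{-sB}/|\mathcal A|$. Fix $q\in(0,1]$. For a probability vector $p$ on $\mathcal A$, define

$$P(x)=\delta q\,e^{-sw(x)},\qquad Q_p(x)=\delta p(x)e^{sw(x)},\qquad x\in\mathcal A.$$

Place the remaining mass of $P$ on one new letter and that of every $Q_p$ on another. The class $\{Q_p\}$ is compact and convex.

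A word containing a new letter identifies the hypothesis. On the other words outside $\mathcal H$, decide by the sign of the total weight. These words contribute at most $\delta^n|\mathcal A|^{-n}$ to each error. A word $x\in\mathcal H$ has probabilities $\delta^nq^n$ and $\delta^np^{\otimes n}(x)$. Finally, $\log(1/\delta^n)=O_n(B\log|\mathcal A|)$.

### B. Proof of (a)

Fix $n\ge3$, and let $k\to\infty$ through multiples of $n$. Let $\mathcal A$ consist of the subsets of $\{0,\dots,k-1\}$ of size $k/n$. Put

$$w(x)=n\sum_{j\in x}2^j-(2^k-1),\qquad q^n=n^{-k}.$$

The only way to write $2^k-1$ as a sum of $k$ powers of two is its binary expansion. So $\mathcal H$ consists of the ordered partitions into $n$ equal parts, and $n^k(k+1)^{-n}\le|\mathcal H|\le n^k$.

Choose a partition uniformly and let $p$ be uniform on its parts. Each word in $\mathcal H$ then has mixture probability $\delta^nn!/(n^n|\mathcal H|)\ge\delta^ne^{-n}n^{-k}$. For every test, the sum of the two composite errors is therefore at least

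$$\delta^ne^{-n}(k+1)^{-n}.\tag{11}$$

For a single pair, the best decision on $\mathcal H$ contributes $\delta^nZ$ to the sum of the errors, where

$$Z=\sum_{x\in\mathcal H}\min\{p^{\otimes n}(x),n^{-k}\}.$$

Sharp inequalities for such partition sums are due to Kane and Tao [18] and Ivanisvili [19]. The following entropy estimate is enough here.

If $Z>0$, draw $X^n$ with probability proportional to the summand. Put

$$T=\sum_lH(X_l)-H(X^n),\qquad D=k\log n-H(X^n).$$

Gibbs' inequality gives $\log Z\le-\max\{T,D\}$.

Let $\vartheta_j$ be the conditional law of the index of the part containing $j$, given the indices for $0,\dots,j-1$. With $h_2$ denoting binary entropy,

$$H(X^n)=\sum_j\mathbb EH(\vartheta_j),\qquad H(X_l)\ge\sum_j\mathbb Eh_2(\vartheta_j(l)).$$

Every probability vector $\vartheta$ on $n$ points satisfies

$$\sum_lh_2(\vartheta(l))-H(\vartheta)\ge\sum_l\vartheta(l)(1-\vartheta(l))\ge1-\max\vartheta,$$

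and also $H(\vartheta)\le\log2+(1-\max\vartheta)\log n$. Hence $D+T\log n\ge k\log(n/2)$, and

$$Z\le e^{-\gamma k},\qquad\gamma=\frac{\log(n/2)}{1+\log n}.$$

For large $k$, every pair can thus be tested with both errors at most $\varepsilon=\beta=2\delta^ne^{-\gamma k}$. Moreover $L=O_n(k2^k)$. Since $\gamma\to1$ as $n\to\infty$, we can choose $n$ with $\gamma>\kappa\log2$. Then $2L^\kappa\varepsilon$ is eventually smaller than (11). ∎

### C. Proof of (b)

We may assume $\kappa,\kappa'\ge0$. Choose $0<\tau<1-\kappa$, and then $n\ge3$ with $\tau(n-1)>\kappa'$.

Behrend's construction [20] gives positive integers $b_1,\dots,b_M\le M^{1+o(1)}$ such that

$$b_{j_1}+\dots+b_{j_{n-1}}=(n-1)b_{j_n}$$

only when all the indices are equal. One takes integers whose digits in base $nD$ are less than $D$ and form vectors of a common Euclidean length.

Let $\mathcal A=\{j^+,j^-:j\le M\}$ and $q^n=1/M$. With $N=n^2\max_jb_j$, put

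$$w(j^+)=N+b_j,\qquad w(j^-)=-(n-1)(N+b_j).$$

The offset $N$ forces a word of weight zero to contain exactly one negative letter. So $\mathcal H$ consists of $M$ cells, and cell $j$ contains the $n$ arrangements of $(j^+,\dots,j^+,j^-)$.

Choose $j$ uniformly and let $p$ be uniform on $\{j^+,j^-\}$. This mixture shows that the sum of the two composite errors is always at least $2^{-n}\delta^n$.

For a single pair, reject the null on cell $j$ when $p(j^+)+p(j^-)\ge M^{-\tau}$. At most $M^\tau$ cells are rejected. The errors are at most

$$\varepsilon=(n+1)\delta^nM^{\tau-1},\qquad\beta=2\delta^nM^{-\tau(n-1)}.$$

Since $L\le M^{1+o(1)}$, we have $L^\kappa\varepsilon+L^{\kappa'}\beta=o(\delta^n)$. ∎

## Appendix E. Proof of Theorem 3

On $\{1,2,3\}$, let $Q$ be uniform and let

$$P_w=(w,\ 3w,\ 1-4w),\qquad1/6\le w\le1/5.$$

The divergence $D(Q\|P_w)$ is strictly increasing in $w$ and less than $0.15$. Choose $r_1$ strictly between its values at $w=1/6$ and $w=0.19$. Choose $\lambda>1$ such that the Rényi divergence satisfies $D_\lambda(Q\|P_{1/6})<r_1$, and put

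$$\eta=\frac{\lambda-1}\lambda\big[r_1-D_\lambda(Q\|P_{1/6})\big]>0,\qquad E=\log\frac{18}5.$$

Then $2\eta<E$.

Add a letter $z$, with probability $e^{-n(r-r_1)}$ under every null law and $e^{-n(E-\eta)}$ under the alternative. Rescale the other probabilities, and call the resulting laws $P_{n,w}$ and $Q_n$. The class $\mathcal C_{0,n}=\{P_{n,w}\}$ is compact and convex, and $D(Q_n\|P_{n,1/6})<r-1$ for large $n$.

*The composite power.* Take any test with Type I error at most $e^{-nr}=6^{-n}$ over the class. We split its power according to the number of occurrences of $z$.

- On words without $z$, the likelihood ratio of $Q_n$ to $P_{n,1/5}$ is at most $2(5/3)^n$. These words contribute at most $2e^{-nE}$.
- Suppose that $z$ occurs only at a given position. The constraint for $P_{n,1/6}$ shows that the induced test on the other $n-1$ letters has Type I error at most $2e^{-nr_1}$ under $P_{1/6}$. By Hölder's inequality, its power under $Q$ is at most $2e^{-n\eta}$. Words with one $z$ therefore contribute at most $2ne^{-nE}$.
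- Words with two or more occurrences contribute at most $n^2e^{-2n(E-\eta)}\le n^2e^{-nE}$.

The composite power is thus at most $5n^2e^{-nE}$.

*The power for a pair.* Suppose that $w\le0.19$. Reject with probability $(6w)^{-n}$ when every letter equals $1$. The Type I error is at most $6^{-n}$, and the power is at least

$$\tfrac12(18w)^{-n}\ge\tfrac12e^{-nE}(0.95)^{-n}.$$

Suppose instead that $w\ge0.19$. Reject when $X_1=z$, no other letter equals $z$, and

$$\sum_{j=2}^n\log\frac{Q(X_j)}{P_w(X_j)}\ge nr_1.$$

The Type I error is at most $e^{-n(r-r_1)}e^{-nr_1}=e^{-nr}$. Since $D(Q\|P_w)\ge D(Q\|P_{0.19})>r_1$, Chebyshev's inequality shows that the power is at least $\frac12e^{-n(E-\eta)}$ for large $n$, uniformly in $w$.

The theorem follows with any $0<\theta<\min\{\eta,\log(1/0.95)\}$. ∎
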